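\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Player-optimal Stable Regret in Matching Markets\\ with Byzantine Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who learn their preferences in a decentralized matching market can reach the player-optimal stable matching with logarithmic regret, provided that all of them follow the protocol. This proviso matters: under any algorithm that settles on a stable matching, one misbehaving player can make each of the other $N-1$ players lose a constant in every round. We show that this collapse is avoidable, and we determine the smallest possible damage. Our reluctant Gale-Shapley (RGS) algorithm gives each player regret $O(K\log T/\Delta^2)$ when everyone complies, where $K$ is the number of arms, $T$ the horizon and $\Delta$ a preference gap. If an unknown set of $f$ players lie, stall and block arms in any way they like, the positive parts of the regrets of all honest players add up to only $O(NK\log T/\Delta^2+fT\log T)$. One deviator thus costs the entire market $O(\log T)$ per round, however large the market is. We prove a matching lower bound on this cost, even for centralized algorithms. With an $\varepsilon$ fraction of deviators, the minimax loss per player and round is $\Theta(\varepsilon\log(1/\varepsilon))$. When preferences are known, we also identify the optimal leading constant.
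\end{abstract}

\section{Introduction}

Two-sided matching markets describe how employers are paired with workers and students with schools \citep{gale1962,roth1990}. Their standard solution is a stable matching, and one stable matching is the best for all members of the proposing side at once. On online platforms the proposers, called players, often do not know how much they value the other side, called arms. They have to find out from the noisy rewards of repeated matches.

\citet{liu2020} cast this as a multi-armed bandit problem and introduced the player-optimal stable regret, which compares a player's rewards with those of its best stable partner. \citet{kong2023} showed that this regret can be as small as $O(K\log T/\Delta^2)$ in every decentralized market. In their explore-then-Gale-Shapley (ETGS) algorithm, the players explore until all of them have signaled that they know their rankings, and then run the Gale-Shapley (GS) algorithm.

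This guarantee depends on the good conduct of every player, which a large open platform cannot count on. In ETGS, a player that never signals keeps the whole market exploring. A player that occupies one arm can stop everybody from completing a ranking. There is also a deeper weakness, which no repair of the exploration stage removes. Place the players on a ring, where each likes its own arm best and the next arm second best. If the player with top priority takes its neighbor's arm, a chain of rejections moves everyone to a second choice. Nobody can tell whether that player is sincere. If it is sincere, stability requires the move. If it is not, the market loses $\Omega(N)$ per round because of one participant.

It may therefore seem that a small player-optimal stable regret and tolerance of faults exclude each other. We show that they are compatible. Regret asks for the \emph{payoffs} of the optimal stable matching, and these can be delivered far more robustly than the matching itself.

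\subsection{Our Contributions}

We use the market and the feedback of \citet{kong2023}, with $N$ publicly named players and $K\ge N$ arms. An unknown set of $f$ players are Byzantine, and we call them \emph{deviators}. They know everything about the market, may collude, and may propose to any arm in any round. Each honest player is compared with its best stable partner in the market \emph{without} the deviators. A deviator with high priority can follow one chosen victim forever, so no guarantee can hold for every honest player. We therefore bound $Reg^+(T)$, the sum of the positive parts of the honest players' regrets. In this sum, one player's gain never offsets another's loss.

\begin{theorem}[informal]\label{thm:informal}
The decentralized RGS algorithm (Algorithm~\ref{alg}) knows neither $f$ nor $\Delta$ nor the arms' preferences. If $f=0$, every player has regret $O(K\log T/\Delta^2)$. For every $f$,
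\[
Reg^+(T)=O\left(NK\log T/\Delta^2+fT\log T\right).
\]
Conversely, every algorithm with regret at most $T^{0.99}$ in the absence of deviators can be forced to have $Reg^+(T)=\Omega(T\min\{N,f\log T\})$, for $f\le N/2$ and large $T$.
\end{theorem}

Table~\ref{table} compares this with earlier algorithms. For horizons polynomial in the size of the market, the loss per round caused by one deviator falls from $\Omega(N)$ to $O(\log N)$, while the regret bound of ETGS is preserved up to a constant factor. Once $T\ge NK/\Delta^2$, at most $O(f\log T/\delta)$ honest players lose more than $\delta$ per round, for any $f\ge1$.

A parameter of RGS trades fault-free regret against robustness. Tuning it shows that the minimax loss per player and round, with an $\varepsilon$ fraction of deviators, is $\Theta(\varepsilon\log(1/\varepsilon))$ (Corollary~\ref{cor}). We also obtain a statement about stable matchings that involves no learning (Theorem~\ref{thm:offline}). There is a lottery over matchings that gives every player its best stable utility up to $\varepsilon$, and in which $f$ false reports cost all other players together at most a further $f\log(1/\varepsilon)$. The constant $1$ in this bound is optimal.

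\begin{table}[htbp]
\centering
\caption{Guarantees with and without deviators. The entries $\Omega(NT)$ follow from Theorem~\ref{thm:lower}(b), once $T$ is long enough for the algorithm to spend half of the rounds in a stable matching. The definition of $\Delta$ varies between works. For $f=0$ ours is that of \citet{kong2023}.}
\label{table}
\smallskip
\begin{tabular}{lll}
\toprule
 & Regret per player, $f=0$ & $Reg^+(T)$ with $f$ deviators\\
\midrule
\citet{zhang2022} & $O(K\log T/\Delta^2)$ & $\Omega(NT)$ for $f=1$\\
\citet{kong2023} & $O(K\log T/\Delta^2)$ & $\Omega(NT)$ for $f=1$\\
\citet{kong2024improved} & $O(N^2\log T/\Delta^2+K\log T/\Delta)$ & $\Omega(NT)$ for $f=1$\\
RGS (Theorem~\ref{thm:main}) & $O(K\log T/\Delta^2)$ & $O(NK\log T/\Delta^2+fT\log T)$\\
Any algorithm (Theorem~\ref{thm:lower}) & at most $R$ & $\Omega(T\min\{N,f\log(T/R)\})$\\
\bottomrule
\end{tabular}
\end{table}

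The main idea is that players concede slowly. A player applies only to arms above a reservation value, and lowers this value by about $1/t$ when it is unmatched at time $t$. At this speed, waiting is paid for by the better arms that the player held earlier, so it adds almost nothing to the regret. On the other hand, at any time only $O(f)$ players can be unmatched while their reservation values lie below their stable payoffs. The total unwarranted concession is then $O(f\sum_t 1/t)=O(f\log T)$. The second ingredient is an exploration scheme that $f$ deviators can obstruct for only $O(f)$ players and arms at a time.

\section{Related Work}

After the centralized algorithms of \citet{liu2020}, decentralized learning in matching markets was studied by \citet{liu2021}, \citet{sankararaman2021} and \citet{basu2021}. Logarithmic player-optimal regret in general markets is due to \citet{kong2023} and \citet{zhang2022}. The dependence on $K$ was refined by \citet{kong2024improved} and, under serial dictatorship, by \citet{wang2025}. We do not improve these fault-free rates. Recent work treats adversarially robust learning with prospect-theoretic preferences \citep{kunisetty2026}, and unannounced arrivals and departures of players who follow the protocol \citep{chen2026}. Results on incentives \citep{liu2020,kong2024ic} limit what a deviator can gain. Our question is what the others can lose. We know of no earlier bound on this loss for general markets in which some players deviate throughout the horizon.

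The sensitivity of stable matchings to a single participant is well known. \citet{floreen2010} give a chain example like the one above and show that stopping GS early yields an almost stable matching in graphs of bounded degree. \citet{ashlagi2017} show that one extra participant changes the outcome of a random market drastically. \citet{gale2024} study how to repair a matching after an error, and \citet{constantinescu2025} characterize when honest parties can compute a matching that is stable among themselves despite Byzantine ones. The quantity we bound is closer to the price of malice of \citet{moscibroda2006}. The nearest work in method is that of \citet{lin2024}, who use lotteries over unstable matchings to give each player an $\Omega(1/\log N)$ fraction of its best stable utility when preferences have ties.

Several of our tools have precedents. Truncated lists are a classical strategic device \citep{roth1999}. Aspiration levels that fall after disappointment appear in evolutionary game theory \citep{karandikar1998,nax2015}. The injection in Lemma~\ref{lem:count} is of the kind used to compare two stable matchings \citep{gale1985}. Sending estimates through the pattern of play follows \citet{boursier2019}, and removing a small group known to contain a cheater is the player elimination of \citet{hirt2000}.

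\section{Preliminaries}\label{sec:prelim}

We write $x^+=\max\{x,0\}$, and $\log$ is the natural logarithm. There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. A \emph{participant} is a player or an arm. Player $p_i$ has unknown, pairwise distinct means $\mu_{i,j}\in[0,1]$. Arm $a_j$ has a strict ranking $\pi_j$ of the players, which the players do not know.

In each round $t=1,\dots,T$, each player proposes to one arm or stays idle, and each arm accepts its highest-ranked proposer. If $a_j$ accepts $p_i$, then $p_i$ privately observes a reward $X_i(t)$, drawn independently from a fixed $1$-subgaussian distribution with mean $\mu_{i,j}$. Otherwise $X_i(t)=0$. As in \citet{liu2021} and \citet{kong2023}, everybody then sees which player each arm accepted. We take the names $p_1,\dots,p_N$ in these observations to be common knowledge.

A fixed set of $f<N$ players are deviators, and $\cH$ is the index set of the remaining, honest players. The honest players do not know $\cH$ or $f$. Each deviator makes at most one proposal per round, under its own name. These proposals may depend on all means, all rankings, the algorithm and the entire past, including the rewards of others.

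A matching is \emph{stable} if no player and arm prefer each other to their current situations, where being unmatched is worst. Let $m^*$ be the player-optimal stable matching of the market formed by the honest players and all arms. Let $m_i^*$ be the arm of $p_i$ in it, and let $\mu_i^*$ be the mean of that arm for $p_i$. Every arm that $p_i$ prefers to $m_i^*$ is matched to someone else, so $m_i^*$ is among the $N$ best arms of $p_i$. Define
\[
Reg_i(T)=T\mu_i^*-\mathbb{E}\Big[\sum_{t=1}^T X_i(t)\Big],\qquad Reg^+(T)=\sum_{i\in\cH}Reg_i(T)^+ .
\]

\paragraph{Strength of the benchmark.}
For $f=0$, $Reg_i(T)$ is the usual player-optimal stable regret. Removing players never hurts the remaining ones in the player-optimal stable matching \citep{gale1985}. Our upper bounds therefore also hold against every stable matching of the full market, whatever the deviators' true preferences are. Moreover, a deviator is allowed to follow the algorithm. A few compliant players with tiny gaps can thus be counted as deviators, and their gaps then disappear from the bound.

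\paragraph{Offline Gale-Shapley algorithm.}
We run player-proposing GS on lists that may omit arms. Each player proposes down its list, each arm keeps its best proposer so far, and a player that exhausts its list stays unmatched. The outcome is stable for the submitted lists \citep{gale1962,roth1990}. That is, if a player lists an arm and is unmatched or assigned to an arm later in its list, then the first arm is assigned to a player whom it ranks higher.

\section{Algorithm}\label{sec:alg}

RGS groups the rounds into $B=\lfloor T/2\rfloor$ blocks of two rounds, and players idle in a leftover last round. All honest players maintain the same \emph{record}, computed from the observed matchings alone. The record has entries for every player, including deviators. All ties are broken by a fixed public rule. In each block, some participants perform learning tasks and the others follow a matching computed from the record.

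\begin{algorithm}[htb]
\caption{reluctant Gale-Shapley (RGS, as run by player $p_i$)}\label{alg}
\begin{algorithmic}[1]
\STATE Input: players, arms, horizon $T$, parameter $\tau\in[N,T]$ (by default $\tau=N$)
\STATE Initialize: all levels are $0$, all questions are open, all reservation values are $1$
\FOR{block $b=1,\dots,B$}
\STATE Determine the jammed participants and the ready players
\STATE Scan the requested tasks by nondecreasing level, and select each task that shares no participant with a task selected before it in this block\label{line:select}
\STATE Compute $M_b$ by GS on the ready players and the arms that are not jammed
\IF{$p_i$ belongs to a selected task}
\STATE Perform the next step of this task
\ELSIF{$M_b$ assigns to $p_i$ an arm that belongs to no selected task}
\STATE Propose to this arm in both rounds
\ELSE
\STATE Stay idle
\ENDIF
\STATE Update all reservation values by Eq.~\eqref{eq:update}
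\STATE Update the duel results, suspensions, estimates, discarded arms and open questions
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Tasks.}
There are two kinds of tasks. Each consists of steps that take one block. A step that does not succeed is said to \emph{fail}, and it is repeated the next time its task is selected.

The \emph{duel} $\{p_i,p_{i'},a_j\}$ has a single step. Both players propose to $a_j$ in the first round and idle in the second. The step succeeds if $a_j$ accepts one of them in the first round, and this player is recorded as the winner. Whenever the recorded duels at one arm form a cycle on three players that are not yet suspended, these three are \emph{suspended} for good. Such triples are processed one at a time. Suspended players still perform tasks.

The \emph{estimation task} $\{p_i,a_j\}$ refines the public estimate $\hmu_{i,j}$. The pair has a level $\ell_{i,j}$ and a radius $r_{i,j}$. At level $0$ we set $\hmu_{i,j}=0$ and $r_{i,j}=\infty$. At level $\ell\ge1$ the radius is $\rho_\ell=2^{-\ell}/N$. To pass from level $\ell-1$ to level $\ell$, the player first makes
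\[
n_\ell=\lceil 32\log T/\rho_\ell^2\rceil
\]
successful sampling steps. It rounds the average of these $n_\ell$ rewards to the nearest multiple of $\rho_\ell$ in $[0,1]$. It then announces the result in $\lceil\log_2(1/\rho_\ell+1)\rceil$ successful steps, one bit per step. The announced value, capped at $1$, becomes $\hmu_{i,j}$. To sample or to send a $0$, the player proposes to $a_j$ in the first round of the block and idles in the second. To send a $1$ it does the reverse. The step succeeds if $p_i$ is matched with $a_j$ in exactly one of the two rounds. Deviators can thus delay an honest announcement, but cannot alter it.

\paragraph{Questions.}
Arms $a_j$ and $a_{j'}$ become \emph{separated} for $p_i$ as soon as
\[
|\hmu_{i,j}-\hmu_{i,j'}|>3(r_{i,j}+r_{i,j'}).
\]
Let $\theta_i$ be the highest value taken so far by the $N$-th largest of the numbers $\hmu_{i,j}-r_{i,j}$, $j=1,\dots,K$. Arm $a_j$ is \emph{discarded} for $p_i$ as soon as $\hmu_{i,j}+r_{i,j}<\theta_i$. Both statuses are permanent.

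A \emph{question} is a set of two or three participants of one of the following forms. While it is open, it requests a task.
\begin{itemize}
\item $\{p_i,p_{i'},a_j\}$ is open until the corresponding duel has succeeded. It requests this duel.
\item $\{p_i,a_j\}$ is open while $\ell_{i,j}=0$. It requests the estimation task $\{p_i,a_j\}$.
\item $\{p_i,a_j,a_{j'}\}$ is open until the two arms are separated for $p_i$ or one of them is discarded for $p_i$. It requests the estimation task of $p_i$ with whichever of the two arms has the lower level.
\end{itemize}
The level of a duel is $0$, and the level of an estimation task is the current level of its pair.

\paragraph{The market.}
A participant is \emph{jammed} in block $b$ if the tasks containing it have had at least $b/6$ failed steps in blocks $1,\dots,b-1$. This status is recomputed in each block. A player is \emph{ready} if it is neither jammed nor suspended, and every open question that contains it also contains a jammed participant. In particular, no player has to wait until the others have learned their own preferences.

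Player $p_i$ has a reservation value $\alpha_{i,b}$, with $\alpha_{i,1}=1$. The list of a ready player consists of the arms that are not jammed, are not discarded for it, and satisfy $\hmu_{i,j}\ge\alpha_{i,b}$, in decreasing order of $\hmu_{i,j}$. At an arm that is not jammed, all duels between ready players have been recorded, and they contain no cycle of length three. A tournament without such cycles is a linear order, and we use it as the ranking of the arm. GS on these inputs gives $M_b$. Finally,
\begin{equation}\label{eq:update}
\alpha_{i,b+1}=\alpha_{i,b}-\frac{3u_{i,b}}{b+\tau},\qquad u_{i,b}=\one{p_i\text{ is ready in block $b$ and unmatched in }M_b}.
\end{equation}
The update depends on the computed matching $M_b$. A player that makes room for a task, or loses its arm to a deviator's proposal, does not concede on that account.

\section{Theoretical Analysis}

We first fix the gap that appears in the bounds.

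\begin{definition}\label{def:gap}
The gap $\Delta$ is the smallest difference between the means of two of the best $\min\{K,N+18f+1\}$ arms of an honest player.
\end{definition}

For $f=0$ this is the gap of \citet{kong2023}. It never involves the deviators' means. Since at least $N$ numbers in $[0,1]$ are compared, $\Delta\le1/(N-1)\le2/N$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

\begin{theorem}[upper bound]\label{thm:main}
Let $T>K$, and let the honest players follow Algorithm~\ref{alg} with $\tau\in[N,T]$.
\begin{enumerate}
\item[(a)] If $f=0$, then $Reg_i(T)=O(K\log T/\Delta^2+\tau)$ for every player $p_i$.
\item[(b)] For every $f$ and every behavior of the deviators,
\[
Reg^+(T)=O\left(\frac{NK\log T}{\Delta^2}+N\tau+fT\log\frac{2T}{\tau}\right).
\]
\end{enumerate}
\end{theorem}

Taking $\tau=N$ gives the upper bounds of Theorem~\ref{thm:informal}. The last term in (b) is the cost of the deviators. It depends on neither the number of arms nor the gap, and it does not grow with $N$.

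The lower bound allows the algorithm to be centralized, to know the arms' rankings, and even to ask the players for their means. It needs only deviators who behave as honest players with other means would. Call a market \emph{regular} if any two means of the same player differ by at least $1/(4K)$.

\begin{theorem}[lower bound]\label{thm:lower}
Fix $N$, $K$, $T$ and an algorithm.
\begin{enumerate}
\item[(a)] Let $0<R\le T/24$ and $1\le f\le N/2$. If $Reg^+(T)\le NR$ in every regular market without deviators, then in some regular market $f$ deviators can force
\[
Reg^+(T)=\Omega\big(T\min\{N,\ f\log(T/R)\}\big).
\]
\item[(b)] Suppose that in every regular market without deviators, the realized matching is stable in at least $T/2$ rounds in expectation. Then in some regular market one deviator can force $Reg_i(T)\ge T/8$ for every honest player.
\end{enumerate}
\end{theorem}

Part (b) shows that a robust algorithm has to use unstable matchings much of the time, as RGS does. The two theorems also determine the minimax rate when nothing extra is demanded of the fault-free case.

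\begin{corollary}\label{cor}
Let $T>K$, $1\le f\le N/2$ and $\varepsilon=f/N$. With at most $f$ deviators, RGS with $\tau=\max\{N,\varepsilon T\}$ satisfies
\[
\frac{Reg^+(T)}{NT}=O\left(\varepsilon\log\frac1\varepsilon+\frac{K\log T}{\Delta^2T}\right).
\]
Every algorithm has $Reg^+(T)/(NT)=\Omega(\varepsilon\log(1/\varepsilon))$ in some regular market with at most $f$ deviators.
\end{corollary}

Finally, suppose that there is nothing to learn. A \emph{rule} maps the arms' rankings and the players' reported means to a lottery over matchings. Honest players report their true means. Let $v_i$ be the expected utility of $p_i$ under the lottery, where being unmatched is worth $0$.

\begin{theorem}[known preferences]\label{thm:offline}
For each $\varepsilon\in(0,1)$ there is a rule, computed with at most $NK+1$ runs of GS, such that for every $f\ge0$, every set of $f$ deviators and all their reports,
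\begin{equation}\label{eq:offline}
\sum_{i\in\cH}(\mu_i^*-\varepsilon-v_i)^+\le f\log(1/\varepsilon).
\end{equation}
For every $c<1$ and all sufficiently small $\varepsilon$, no rule satisfies this in all markets with $cf\log(1/\varepsilon)$ on the right.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cF$ be the event that $|\hmu_{i,j}-\mu_{i,j}|>r_{i,j}$ at some time, for some $i\in\cH$ and some $j$. Let $\ell^*$ be the least $\ell\ge1$ with $\rho_\ell<\Delta/8$. Since $\rho_1=1/(2N)\ge\Delta/4$, we have $\rho_{\ell^*}\ge\Delta/16$. A task, or a step of it, is \emph{coarse} if its level is below $\ell^*$ at that time, and \emph{fine} otherwise. All duels are coarse. Put
\[
S=\lceil 12000K\log T/\Delta^2\rceil,\qquad b_0=6S+2 .
\]
Let $y_{i,b}$ be the mean for $p_i$ of the arm that $M_b$ assigns to it, and $y_{i,b}=0$ if there is none.

By Eq.~\eqref{eq:update}, $(s+\tau)\alpha_{i,s+1}=(s-1+\tau)\alpha_{i,s}+\alpha_{i,s}-3u_{i,s}$. Summing over $s$ gives, for every real $c$ and all $1\le b\le b'\le B+1$,
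\begin{equation}\label{eq:abel}
\sum_{s=b}^{b'-1}(\alpha_{i,s}-c-3u_{i,s})=(b'-1+\tau)(\alpha_{i,b'}-c)-(b-1+\tau)(\alpha_{i,b}-c).
\end{equation}
This identity expresses that earlier high payoffs pay for later waiting.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each reward is drawn after the matching of its round is determined, so we may replace rewards by their means. By Lemma~\ref{lem:bad}, the event $\cF$ contributes at most $2$ to each player's regret. We bound the regret along every run outside $\cF$.

\medskip\noindent\emph{Part (a).}
We may assume $b_0\le B$, since the regret is at most $T$. By Lemma~\ref{lem:jam}, nobody is ever jammed or suspended. By Lemma~\ref{lem:ready}, no question is open from block $b_0$ on. From then on all players are ready, no task is selected, the estimates stay fixed, and $M_b$ is played in both rounds of block $b$.

Fix $p_i$ and let $c$ be its final estimate of $m_i^*$. Let $b'$ be the first block in $[b_0,B]$ with $\alpha_{i,b'}\le c$, or $b'=B+1$ if there is none. For $b\ge b'$, the arm $m_i^*$ is on the list of $p_i$ by Lemma~\ref{lem:valid}(b). Lemmas~\ref{lem:valid}(c) and~\ref{lem:count}(b) then give $y_{i,b}\ge\mu_i^*$. For $b_0\le b<b'$ we claim that
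\begin{equation}\label{eq:surplus}
2(y_{i,b}-\mu_i^*)\ge\alpha_{i,b}-c-3u_{i,b}.
\end{equation}
If $p_i$ is unmatched, the left side is at least $-2$ and the right side is at most $-2$. If $p_i$ is matched to $a_j$, then $\hmu_{i,j}\ge\alpha_{i,b}>c$, and $a_j$ is separated from $m_i^*$. Lemma~\ref{lem:valid}(a) gives $\hmu_{i,j}-c\le2(\mu_{i,j}-\mu_i^*)$, which proves the claim.

If $b'>b_0$, then $\alpha_{i,b'-1}>c$, and hence $(b'-1+\tau)(\alpha_{i,b'}-c)\ge-3$. Also $\alpha_{i,b_0}-c\le1$. Eqs.~\eqref{eq:abel} and~\eqref{eq:surplus} yield
\[
\sum_{b=b_0}^{B}2(\mu_i^*-y_{i,b})\le b_0+\tau+2,
\]
which also holds if $b'=b_0$. Adding the first $b_0-1$ blocks, a possible last round and the contribution of $\cF$, we get $Reg_i(T)\le3b_0+\tau+3$.

\medskip\noindent\emph{Part (b).}
For $f=0$ this follows from (a), so let $f\ge1$. For $i\in\cH$ define the excess concession $D_i=(\mu_i^*-\alpha_{i,B+1})^+$. Let $z_i$ be the number of blocks in which $p_i$ is not ready. Let $e_i$ be the number of blocks in which $M_b$ assigns an arm to $p_i$, but $p_i$ does not obtain it in both rounds.

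We first bound the regret in terms of these quantities. Listed arms have radius at most $1/(2N)$ by Lemma~\ref{lem:valid}(c), and $\alpha_{i,b}\le1$. Hence in every block
\[
y_{i,b}\ge\alpha_{i,b}-3u_{i,b}-\frac1{2N}-\one{p_i\text{ is not ready in block }b}.
\]
Sum over $b$ and apply Eq.~\eqref{eq:abel} with $c=\mu_i^*$, from block $1$ to block $B+1$. The regret of $p_i$ along the run is then at most
\begin{equation}\label{eq:path}
1+2\Big((B+\tau)D_i+\tau+\frac{B}{2N}+z_i+e_i\Big).
\end{equation}
This expression is nonnegative, so it suffices to bound its sum over $i\in\cH$.

\emph{Concessions.} Let $U_b$ be the set of $i\in\cH$ with $u_{i,b}=1$ and $\alpha_{i,b}\le\mu_i^*-1/(2N)$. For $i\in U_b$, Lemma~\ref{lem:valid} shows that $m_i^*$ is jammed or on the list of $p_i$. By Lemmas~\ref{lem:count}(a) and~\ref{lem:jam}, $|U_b|\le f+18f$. The value $\alpha_{i,b}$ starts above $\mu_i^*-1/(2N)$. The step that first takes it to or below this threshold has size at most $3/N$, and every later decrease occurs in a block with $i\in U_b$. Therefore
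\begin{equation}\label{eq:D}
\sum_{i\in\cH}D_i\le N\Big(\frac1{2N}+\frac3N\Big)+\sum_{b=1}^B\frac{3|U_b|}{b+\tau}\le4+57f\log\Big(1+\frac B\tau\Big).
\end{equation}

\emph{Players that are not ready.} By Lemma~\ref{lem:ready}(a), an honest player that is not ready in a block $b\ge b_0$ is jammed or suspended. Lemma~\ref{lem:jam} gives
\begin{equation}\label{eq:z}
\sum_{i\in\cH}z_i\le Nb_0+38fB.
\end{equation}

\emph{Interference.} Consider the steps performed in blocks $b\ge b_0$. At most $NS$ of them are successful and coarse, by Lemma~\ref{lem:progress}(a). At most $3f$ per block fail, by Lemma~\ref{lem:jam}. By Lemma~\ref{lem:ready}(b), a fine task contains a deviator, a jammed player or a jammed arm. Selected tasks are disjoint, so at most $f+36f+18f=55f$ steps per block are fine. Each selected task keeps at most three players from their assigned arms: its own players and the player assigned to its arm. The deviators' proposals displace at most $2f$ further players per block. Thus
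\begin{equation}\label{eq:e}
\sum_{i\in\cH}e_i\le Nb_0+3NS+176fB.
\end{equation}
Substituting Eqs.~\eqref{eq:D}--\eqref{eq:e} into the sum of \eqref{eq:path}, and using $f\ge1$ and $\tau\le T$, proves (b).
\end{proof}

We now prove the lemmas used above. The first is the combinatorial core. A deviator may push many players down their lists, but it can push only one of them off the end. Given a set $Q$ of unavailable arms, call the list of an honest player $p_i$ \emph{faithful} if it is in the true order of preference and, unless $m_i^*\in Q$, it contains $m_i^*$ whenever it contains an arm worse than $m_i^*$.

\begin{lemma}\label{lem:count}
Let $M$ be the outcome of GS on a set $P$ of players and the arms outside $Q$. Suppose that the honest players in $P$ submit faithful lists, and that each arm $a_j\notin Q$ uses a linear order that agrees with $\pi_j$ on the honest players in $P$.
\begin{enumerate}
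\item[(a)] At most $f+|Q|$ honest players $p_i\in P$ are unmatched in $M$ and have $m_i^*$ either on their list or in $Q$.
\item[(b)] If $f=0$ and $Q=\emptyset$, every $p_i\in P$ that lists $m_i^*$ receives $m_i^*$ or a better arm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U$ be the set of players in question. Let $V$ be the set of honest $p_i\in P$ that $M$ matches to an arm worse than $m_i^*$. These sets are disjoint, and at most $|Q|$ members of $U\cup V$ have $m_i^*\in Q$.

Every other member $p_i$ lists $m_i^*$, and is unmatched or assigned to an arm later in its list. So $M$ assigns $m_i^*$ to a player $p_k$ that is above $p_i$ in the order used by this arm. If $p_k$ is honest, the arm truly prefers $p_k$ to $p_i$. Since $m^*$ is stable, $p_k$ then prefers $m_k^*$ to $m_i^*$, and hence $p_k\in V$. The map $p_i\mapsto p_k$ is injective because $m^*$ and $M$ are matchings. It takes values among $V$ and the deviators, so $|U|+|V|-|Q|\le|V|+f$.

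(b) Suppose that some $p_i$ is rejected by $m_i^*$ during GS, and take the first such rejection. The arm holds a proposal from some $p_k$ that it prefers to $p_i$. As above, $p_k$ prefers $m_k^*$ to $m_i^*$. By faithfulness, $m_k^*$ comes earlier in the list of $p_k$, so it has already rejected $p_k$. This contradicts the choice of the first rejection.
\end{proof}

The next lemma controls the announced estimates of honest players.

\begin{lemma}\label{lem:bad}
$\mathbb{P}(\cF)\le2/T$.
\end{lemma}

\begin{proof}
Whether a sampling step of an honest player succeeds is decided before its reward is drawn. For each $i\in\cH$, each $j$ and each $\ell\le T$, we may therefore regard the rewards used for level $\ell$ as $n_\ell$ independent samples drawn in advance. By Lemma~\ref{lem:tail}, their average is further than $\rho_\ell/2$ from $\mu_{i,j}$ with probability at most $2\exp(-n_\ell\rho_\ell^2/8)\le2T^{-4}$. Projection onto $[0,1]$ does not increase the error, rounding adds at most $\rho_\ell/2$, and the announcement is exact. A union bound gives $\mathbb{P}(\cF)\le2NKT^{-3}\le2/T$.
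\end{proof}

Deviators can obstruct only a few participants at a time.

\begin{lemma}\label{lem:jam}
In each block, at most $3f$ steps fail, at most $18f$ arms are jammed, and at most $36f$ players are jammed. A recorded duel between honest players is won by the one that the arm prefers. At most $2f$ honest players are ever suspended.
\end{lemma}

\begin{proof}
At most $f$ selected tasks contain a deviator. Consider any other selected task. No honest player outside it proposes to its arm, so its step can fail only if this arm accepts a deviator. The deviators make at most $2f$ proposals per block, which proves the first claim.

At most $3fb$ steps have failed before block $b$. Each involves one arm and at most two players. Dividing by the threshold $b/6$ gives the bounds $18f$ and $36f$.

In a duel between honest players both really propose, so a recorded winner is the preferred one. A cyclic triple must therefore contain a deviator. The suspended triples are disjoint, so there are at most $f$ of them, each with at most two honest members.
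\end{proof}

Because failed steps are retried and low levels go first, a question can be kept at a low level only by jamming one of its participants. This holds whatever the deviators announce.

\begin{lemma}\label{lem:progress}
(a) Each participant takes part in at most $S$ successful coarse steps. (b) In a block $b\ge b_0$, every open question that requests a coarse task contains a jammed participant.
\end{lemma}

\begin{proof}
(a) Since $T\ge3$ and $1/\rho_\ell\ge4$ is an integer, passing to level $\ell$ takes at most
\[
32\log T/\rho_\ell^2+1+1/\rho_\ell\le33\log T/\rho_\ell^2
\]
successful steps. The sum over $\ell\le\ell^*$ is at most $44\log T/\rho_{\ell^*}^2\le11264\log T/\Delta^2$. A participant belongs to at most $K$ estimation tasks and to at most $NK\le2K\log T/\Delta^2$ duels. The total is at most $S$.

(b) Suppose that in block $b$ a question without jammed participants is open and requests a coarse task. Questions never reopen and levels never decrease. So in each of the blocks $1,\dots,b-1$ it was open and requested a coarse task, made up of some of its own participants. In each of these blocks, Line~\ref{line:select} selected either that task or a task of no higher level that intersects it. Hence each of these blocks contains a coarse step involving one of the at most three participants of the question. At most $3S$ of these steps succeeded, and fewer than $3\cdot b/6$ failed. Thus $b-1<3S+b/2$, which means $b<b_0$.
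\end{proof}

Outside $\cF$, the record is correct about honest players.

\begin{lemma}\label{lem:valid}
Outside $\cF$, the following hold for every $i\in\cH$ at all times.
\begin{enumerate}
\item[(a)] If $a_j$ and $a_k$ are separated for $p_i$ and $\mu_{i,j}>\mu_{i,k}$, then
\[
\hmu_{i,j}-r_{i,j}>\hmu_{i,k}+r_{i,k}\qquad\text{and}\qquad\hmu_{i,j}-\hmu_{i,k}\le2(\mu_{i,j}-\mu_{i,k}).
\]
\item[(b)] If $a_j$ is discarded for $p_i$, then $\mu_{i,j}<\theta_i\le\mu_i^*$. In particular, $m_i^*$ is never discarded.
\item[(c)] If $p_i$ is ready, then $r_{i,j}\le1/(2N)$ for every arm $a_j$ that is not jammed. The computation of $M_b$ satisfies the hypotheses of Lemma~\ref{lem:count}, with $P$ the ready players and $Q$ the jammed arms.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The estimated difference is always within $r_{i,j}+r_{i,k}$ of the true one. At the time of separation we therefore have $\mu_{i,j}-\mu_{i,k}>2(r_{i,j}+r_{i,k})$. Radii only shrink, so this remains true afterwards, and it implies both inequalities.

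(b) Each $\hmu_{i,k}-r_{i,k}$ is at most $\mu_{i,k}$. So $\theta_i$ is at most the $N$-th largest mean of $p_i$, which is at most $\mu_i^*$. When $a_j$ is discarded, $\mu_{i,j}\le\hmu_{i,j}+r_{i,j}<\theta_i$, and $\theta_i$ never decreases.

(c) For a ready player, all arms that are not jammed have level at least $1$, and those among them that are not discarded are pairwise separated. By (a), their estimates are in the true order. By (b), they include $m_i^*$ unless it is jammed. The list is an initial segment of this order, so it is faithful. The condition on the arms' orders follows from Lemma~\ref{lem:jam}.
\end{proof}

The last lemma shows that honest players finish learning on schedule, apart from questions that involve jammed participants.

\begin{lemma}\label{lem:ready}
Outside $\cF$, let $b\ge b_0$, and let $p_i$ be honest and not jammed in block $b$.
\begin{enumerate}
\item[(a)] Every open question that contains $p_i$ contains a jammed participant.
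\item[(b)] If a fine task $\{p_i,a_j\}$ is requested, then $a_j$ is jammed.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an arm $a_j$ \emph{fine} if $\ell_{i,j}\ge\ell^*$, and \emph{leading} if it is among the best $N+18f$ arms of $p_i$. The mean of a leading arm differs from every other mean of $p_i$ by at least $\Delta$. The radii of two fine arms add up to less than $\Delta/4$. Hence
\begin{equation}\label{eq:sep}
\text{two fine arms, of which at least one is leading, are separated.}
\end{equation}

We claim that a fine arm $a_j$ that is neither jammed nor discarded is leading. Suppose it is not. Then there are $N+18f$ leading arms, and by Lemma~\ref{lem:jam} at least $N$ of them are not jammed. Let $a_k$ be any of these, so that $\mu_{i,k}\ge\mu_{i,j}+\Delta$. If $a_k$ were discarded, Lemma~\ref{lem:valid}(b) would give
\[
\hmu_{i,j}+r_{i,j}\le\mu_{i,j}+2r_{i,j}<\mu_{i,k}<\theta_i,
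\]
and $a_j$ would be discarded too. So $a_k$ is not discarded. The question $\{p_i,a_j,a_k\}$ is closed, by \eqref{eq:sep} if $a_k$ is fine and by Lemma~\ref{lem:progress}(b) otherwise. The two arms are therefore separated, and Lemma~\ref{lem:valid}(a) gives $\hmu_{i,k}-r_{i,k}>\hmu_{i,j}+r_{i,j}$. As this holds for $N$ arms $a_k$, we get $\theta_i>\hmu_{i,j}+r_{i,j}$. Then $a_j$ is discarded, a contradiction.

For (b), a fine task $\{p_i,a_j\}$ can be requested only by an open question $\{p_i,a_j,a_k\}$ in which both arms are fine and not discarded. If $a_j$ were not jammed, it would be leading, and the question would be closed by \eqref{eq:sep}.

For (a), take an open question that contains $p_i$ and no jammed participant. By Lemma~\ref{lem:progress}(b) it requests a fine task. This must be an estimation task of $p_i$ with one of the arms of the question, which contradicts (b).
\end{proof}

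\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

The hard markets consist of rings. Fix $g\in(0,1/4]$ and an integer $n$ with $1\le n\le N-1$, and put $q=(1-g)/(1-2g)$. A \emph{ring} has players $w_0,\dots,w_n$ and arms $c_0,\dots,c_n$, with $c_{n+1}=c_0$. Its \emph{head} $w_0$ has mean $1$ on $c_1$. For $1\le l\le n$, player $w_l$ has mean $1$ on $c_l$ and mean $1-g$ on $c_{l+1}$.

The market $\nu$ has $\lfloor N/(n+1)\rfloor$ disjoint rings. Each leftover player has mean $1$ on an arm of its own outside the rings. Every mean $\mu_{i,j}$ not yet specified equals $g(j-1)/K$, and rewards are Bernoulli. For $g=1/4$ the market is regular. All arms use one ranking, in which $w_l$ is above $w_{l+1}$ within each ring. The stable matching is then unique, and is found by letting the players choose in this order. It assigns $c_{l+1}$ to $w_l$ for $0\le l\le n$.

To \emph{attack} a set of rings, we exchange the means of each of their heads on $c_0$ and $c_1$, and make these heads deviators. They behave exactly as they would in $\nu$, simulating their rewards. The sequence of matchings then has the same law as in $\nu$ without deviators. In an attacked ring, however, the stable arm of $w_l$ is $c_l$ for $1\le l\le n$. This is so whether the heads are removed or kept with their true preferences. If $h_l$ is the expected fraction of rounds in which $w_l$ holds $c_l$, then
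\begin{equation}\label{eq:attack}
\text{the regret of $w_l$ in an attacked ring is at least }gT(1-h_l).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $g=1/4$, so that $q=3/2$, and let
\[
n=\min\big\{\lfloor N/f\rfloor-1,\ \lfloor\log_3(T/(8R))\rfloor\big\}\ge1 .
\]
Then $f(n+1)\le N$ and $8(n+1)q^nR\le8\cdot3^nR\le T$. Lemma~\ref{lem:ring} below gives $Reg^+(T)\ge fTn/8$. Since $N/f\ge2$ and $T/R\ge24$, we have $n=\Omega(\min\{N/f,\log(T/R)\})$.

(b) Take $g=1/4$ and $n=N-1$, and attack the only ring. The stable matching of $\nu$ does not assign $c_l$ to $w_l$, so $h_l\le1/2$. Now apply \eqref{eq:attack}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound is Theorem~\ref{thm:main}(b). For the lower bound, put $R=\sqrt\varepsilon\,T/24$. If $Reg^+(T)>NR$ in some regular market without deviators, we are done, because $\sqrt\varepsilon\ge\varepsilon\log(1/\varepsilon)$. Otherwise Theorem~\ref{thm:lower}(a) applies, and $\min\{N,f\log(24/\sqrt\varepsilon)\}\ge\frac12f\log(1/\varepsilon)$.
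\end{proof}

It remains to show that an algorithm with small regret cannot stop a chain of rejections quickly.

\begin{lemma}\label{lem:ring}
Suppose that $f\ge1$, $f(n+1)\le N$ and $8(n+1)q^nR\le T$. If an algorithm has $Reg^+(T)\le NR$ in $\nu$ without deviators, then attacking some $f$ rings gives
\[
Reg^+(T)\ge fT\max\{gn/2,\ gn-1\}.
\]
\end{lemma}

\begin{proof}
Consider one ring of $\nu$, without deviators. Let $T\delta_l$ be the positive part of the regret of $w_l$, and let $\delta=\sum_{l=0}^n\delta_l$. For $1\le l\le n$, let $x_l$ be the expected fraction of rounds in which $w_{l-1}$ does not hold $c_l$. Then $h_l\le x_l$.

The head earns at most $g$ away from $c_1$, so $(1-g)x_1\le\delta_0$. For $1\le l<n$, the stable payoff of $w_l$ is $1-g$, while its average payoff is at most
\[
h_l+(1-g)(1-x_{l+1})+g(x_{l+1}-h_l)=(1-g)+(1-g)h_l-(1-2g)x_{l+1}.
\]
Hence $(1-2g)x_{l+1}\le(1-g)x_l+\delta_l$. As $1-2g\ge1/2$, we get $x_1\le2\delta_0$ and $x_{l+1}\le qx_l+2\delta_l$. By induction, $h_l\le x_l\le2q^l\delta$.

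There are at least $f$ rings, and at least $N/(2(n+1))$. Their values of $\delta$ add up to at most $NR/T$. Attack the $f$ rings with the smallest $\delta$. Over these rings, the average of $\delta$ is at most $2(n+1)R/T$. The average $\bar h_l$ of $h_l$ therefore satisfies
\[
\bar h_l\le4(n+1)q^lR/T\le q^{l-n}/2 .
\]
By \eqref{eq:attack}, $Reg^+(T)\ge fTg\sum_{l=1}^n(1-\bar h_l)$. The first bound follows from $\bar h_l\le1/2$. The second follows from $\sum_{l=1}^nq^{l-n}\le q/(q-1)\le1/g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offline}}

\begin{proof}
We run the concession process in continuous time $s\in[\varepsilon,1]$, starting from $\alpha_i(\varepsilon)=1$. At time $s$, player $p_i$ lists the arms whose reported mean is at least $\alpha_i(s)$, best first, with ties broken by index. Let $M(s)$ be the outcome of GS, and let $u_i(s)$ indicate that $p_i$ is unmatched in $M(s)$. The value $\alpha_i$ decreases at rate $u_i(s)/s$. A list changes only when $\alpha_i$ reaches a reported mean, and lists only grow. So the process is well defined and $M(s)$ changes at most $NK$ times. The rule draws $s$ uniformly from $[0,1]$ and returns $M(\max\{s,\varepsilon\})$.

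The utility of an honest $p_i$ in $M(s)$ is at least $\alpha_i(s)-u_i(s)$, which is the derivative of $s\alpha_i(s)$. Utilities are nonnegative, so integration over $[\varepsilon,1]$ gives $v_i\ge\alpha_i(1)-\varepsilon$. Honest lists are faithful, and $p_i$ lists $m_i^*$ whenever $\alpha_i(s)\le\mu_i^*$. By Lemma~\ref{lem:count}(a) with $Q=\emptyset$,
\[
\sum_{i\in\cH}(\mu_i^*-\alpha_i(1))^+=\int_\varepsilon^1\sum_{i\in\cH}u_i(s)\,\one{\alpha_i(s)\le\mu_i^*}\,\frac{ds}{s}\le f\log(1/\varepsilon).
\]
This proves Eq.~\eqref{eq:offline}.

For the converse, fix $c<1$ and choose $g\in(0,1/4]$ with $1-2g>c$. Suppose that a rule satisfies the bound with the constant $c$. Without deviators it gives $v_i\ge\mu_i^*-\varepsilon$ for all $i$, so Lemma~\ref{lem:ring} applies to it with $T=1$ and $R=\varepsilon$. Let $n$ be the largest integer with $8(n+1)q^n\varepsilon\le1$, and take any $f\ge1$ and $N\ge f(n+1)$. As $\varepsilon\to0$, we have $n=(1-o(1))\log(1/\varepsilon)/\log q$, and $\log q\le g/(1-2g)$. The proof of Lemma~\ref{lem:ring} counts only the $fn$ honest players in the attacked rings. Subtracting $\varepsilon$ for each of them, the left side of Eq.~\eqref{eq:offline} is at least
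\[
f(gn-1-n\varepsilon)\ge(1-2g-o(1))\,f\log(1/\varepsilon).
\]
For small $\varepsilon$ this exceeds $cf\log(1/\varepsilon)$, a contradiction.
\end{proof}

\section{Conclusion}

We have determined how much harm arbitrary players can do to a market that learns its player-optimal stable payoffs. If the market insists on reaching a stable matching, one player can impose linear regret on everybody else. If players lower their reservation values at rate $1/t$, the regret bound of ETGS is preserved and each deviator costs the whole market only $O(\log T)$ per round. No algorithm with comparable fault-free regret does better by more than a constant factor.

Two questions remain open. RGS uses the public observation of the matching, and we do not know whether the same robustness is possible when players see only their own outcomes. Our guarantees also limit only the losses of honest players. We do not claim that following RGS is an equilibrium, and it would be valuable to obtain both properties at once.

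\appendix

\section{Technical Lemmas}

\begin{lemma}[{\citealp[Corollary 5.5]{lattimore2020}}]\label{lem:tail}
Let $\bar X$ be the average of $n$ independent random variables with mean $\mu$, each $1$-subgaussian after centering. For every $x>0$,
\[
\mathbb{P}\big(|\bar X-\mu|\ge x\big)\le2\exp(-nx^2/2).
\]
\end{lemma}

\end{document}
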